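# Converse Small-Gain and Dissipativity Theorems for Freely Interconnected Implicit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Well-posed implicit models can become ill-posed when connected in feedback. We determine which libraries of Lipschitz modules, with vector-valued ports of finitely many types, stay well-posed under every port-to-port wiring with diagonal gains in $[0,1)$. For a connected library, this happens exactly when all modules are nonexpansive for a common $\ell_p$ sum of orthant-monotone norms, for some $p\in[1,\infty]$. In general, the condition applies to each diagonal part of a triangular form. The proof extends the Berger–Wang and extremal norm theorems from products of matrices to networks of matrices.

The same extension gives a converse to Willems' interconnection theorem. Consider a finite irreducible library of discrete-time Lipschitz units with linear outputs. Its worst incremental growth rate, over all finite networks, time-varying wirings and additive inputs, is the infimum of the rates certified by local storage functions and neutral supply rates that are homogeneous of some degree $p$. No fixed degree suffices.

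**Key words.** Implicit models, well-posedness, small-gain theorem, dissipativity, joint spectral radius.

**AMS subject classifications.** 93D25, 93A15, 15A60, 68T07

## 1. Introduction

### 1.1. Composing implicit models

An implicit model, in the sense of El Ghaoui, Gu, Travacca, Askari and Tsai [9], obtains its state from an equilibrium equation
$$x=\phi(Ax+b).$$
The model is *well-posed* if this equation has exactly one solution for every $b$. The authors of [9] give Perron–Frobenius (PF) conditions for well-posedness. They show that cascade and parallel connections preserve it, and note that feedback need not. They close by asking for a theory of networks in feedback with dynamical systems, based on quadratic constraints.

This paper asks which components can be connected in every way. Two sufficient conditions are classical. The small-gain condition requires all components to contract in a common norm. Dissipativity requires each component to have a storage function whose growth is paid for by supplies at its ports, and these supplies to cancel across connections. Both conditions examine one component at a time.

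We prove that, in the settings described below, such conditions are also necessary. The hypotheses concern each finite network separately, and involve no preferred norm. The conclusion is a single certificate for networks of all sizes. It is always an $\ell_p$ sum, and the exponent $p$ depends on the components.

### 1.2. Contributions and paper outline

- *Networks of linear blocks* (Section 2). For an irreducible library of linear blocks, the supremum of the spectral radii of all networks equals the best common bound on the blocks in an $\ell_p$ sum of norms. For blocks with one input and one output, this is the Berger–Wang theorem.
- *Well-posedness and composition* (Section 3). We characterize the libraries of Lipschitz modules that are well-posed under all wirings with diagonal gains in $[0,1)$. For connected libraries, free copying of signals forces $p=\infty$, free addition forces $p=1$, and free orthogonal mixing forces a diagonal quadratic certificate.
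- *Recurrent models* (Section 4). For finite irreducible libraries of Lipschitz units with linear outputs, dissipativity determines the worst growth rate under time-varying wirings and arbitrary additive inputs. Ports may carry signals in both directions. Quadratic certificates can miss this rate by an arbitrarily large factor.

Section 5 discusses prior work. The longer proofs are in the appendices.

### 1.3. Notation

Let $T$ be a finite set of *types*. Type $\tau$ carries the space $E_\tau=\mathbb R^{d_\tau}$. For a finite list $\alpha$ of types, put $E_\alpha=\bigoplus_iE_{\alpha_i}$. Given norms $\|\cdot\|_\tau$ on the $E_\tau$ and $p\in[1,\infty]$, write
$$\|x\|_p=\Big(\sum_i\|x_i\|_{\alpha_i}^p\Big)^{1/p},\qquad x\in E_\alpha,$$
with a maximum when $p=\infty$. The same symbol denotes the induced operator norm.

For a vector, $|x|$ is the Euclidean norm. For a matrix, $|A|$ is the entrywise absolute value and $\rho(A)$ is the spectral radius.

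Lipschitz means globally Lipschitz. A *Jacobian* of a Lipschitz map $f$ is its derivative at a point of differentiability. Rademacher's theorem and mollification give
$$f(x+\xi)-f(x)\in\overline{\operatorname{conv}}\,\{J\xi: J\text{ a Jacobian of }f\}.\tag{1.1}$$

## 2. Networks of Linear Blocks

### 2.1. Libraries, networks and circuits

A *block* is a linear map $M:E_\alpha\to E_\beta$. The summands of $E_\alpha$ and $E_\beta$ are its input and output *ports*. We write $M_{ji}$ for the submatrix from input port $i$ to output port $j$. A *library* $\mathcal M$ is a nonempty set of blocks. It may be infinite, with no bound on the number of ports.

A *network* consists of finitely many blocks from $\mathcal M$, with repetitions allowed, and a set of *wires*. Each wire joins an output port to an input port of the same type, and no port is used twice. Copying or adding signals therefore requires a block that does so.

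Let $M$ be the direct sum of the blocks of a network. Let $\Pi$ carry outputs along the wires and assign zero to unwired inputs. The *network spectral radius* of the library is
$$\varrho(\mathcal M)=\sup_{\text{networks}}\rho(M\Pi).$$

A *circuit* is the linear map computed by an acyclic network in which identity blocks may also be used. Its inputs and outputs are chosen lists of distinct unwired ports, and the remaining unwired inputs are set to zero. Circuits are closed under products and direct sums. They include the submatrices $M_{ji}$, permutations of ports, deletion of an entry, and insertion of a zero entry.

**Definition 2.1 (Irreducibility).** A family of subspaces $F_\tau\subseteq E_\tau$ is *invariant* if $M_{ji}F_{\alpha_i}\subseteq F_{\beta_j}$ for all blocks and ports. The library is *irreducible* if the only invariant families are $(0)_\tau$ and $(E_\tau)_\tau$.

### 2.2. Extremal norms

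**Theorem 2.2 (Extremal norms for networks).** *For an irreducible library $\mathcal M$, the following are equivalent.*

*(a) Every network satisfies $\rho(M\Pi)\le1$.*

*(b) The circuits with one input port and one output port form a bounded set.*

*(c) There are $p\in[1,\infty]$ and norms on the spaces $E_\tau$ such that $\|M\|_p\le1$ for all $M\in\mathcal M$.*

*Proof.* See Appendix A. ∎

**Corollary 2.3 (Spectral radius formula).** *If $\mathcal M$ is irreducible, then*
$$\varrho(\mathcal M)=\inf_{p\in[1,\infty]}\ \inf_{\text{norms}}\ \sup_{M\in\mathcal M}\|M\|_p,\tag{2.1}$$
*and the infimum is attained when $0<\varrho(\mathcal M)<\infty$. For an arbitrary library, take a maximal chain of invariant families. Then $\varrho(\mathcal M)$ is the largest of the values (2.1) for the libraries induced on the successive quotients.*

*Proof.* We always have $\|\Pi\|_p\le1$, which gives the inequality $\le$. For the reverse inequality and attainment, apply Theorem 2.2 to $\gamma^{-1}\mathcal M$ for positive $\gamma\ge\varrho(\mathcal M)$.

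The quotient libraries of a maximal chain are irreducible, once ports of dimension zero are discarded. Each $M\Pi$ is block triangular, and its diagonal blocks are the matrices of the quotient networks with the same wires. Every quotient network arises in this way. ∎

**Remark 2.4.** Suppose there is one type, and each block has one input and one output. Networks are then unions of paths and cycles, so $\varrho=\sup\rho(M_k\cdots M_1)^{1/k}$. The right side of (2.1) is the joint spectral radius [21]. We recover the Berger–Wang theorem [4] for irreducible sets, together with the existence of an extremal norm [3].

**Remark 2.5.** Every exponent is needed. With one scalar type and $k\ge2$, consider
$$x\mapsto k^{-1/p}(x,\dots,x),\qquad (x_1,\dots,x_k)\mapsto k^{1/p-1}\textstyle\sum_ix_i .$$
Their $\ell_q$ norms are $k^{1/q-1/p}$ and $k^{1/p-1/q}$. Both are at most one only when $q=p$.

**Remark 2.6.** Without irreducibility, one exponent may not suffice. Take $x\mapsto(x,x)$ on one scalar type and $(x,y)\mapsto x+y$ on another. Then $\varrho=1$, while the right side of (2.1) is $\sqrt2$.

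## 3. Well-Posedness and Composition

### 3.1. Universally well-posed libraries

A *module* is a Lipschitz map $f:E_\alpha\to E_\beta$. Examples include a ReLU layer, a pooling map, and the prediction rule of an implicit model satisfying the PF condition of [9].

Form a network of modules as in Section 2.1, and give each wire a diagonal gain matrix with entries in $[0,1)$. Let $\phi$ be the direct sum of the modules and $A$ the wiring matrix with these gains. The network is the implicit model
$$x=\phi(Ax+b).\tag{3.1}$$

**Definition 3.1.** A library of modules is *universally well-posed* if (3.1) has exactly one solution for every network, every choice of gains and every $b$.

To state the characterization, consider the directed graph whose vertices are the pairs $(\tau,i)$ with $1\le i\le d_\tau$. Draw an arc $(\sigma,i)\to(\tau,j)$ if, in some module, coordinate $j$ of an output of type $\tau$ depends on coordinate $i$ of an input of type $\sigma$. The strongly connected components are called *classes*. The library is *connected* if there is only one class.

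For a class $K$, let $E^K_\tau$ be the corresponding coordinate subspace of $E_\tau$. A norm is *orthant-monotone* if $\|Dx\|\le\|x\|$ for every diagonal $D$ with entries in $[0,1]$.

**Theorem 3.2 (Converse small-gain theorem).** *A connected library is universally well-posed if and only if there are $p\in[1,\infty]$ and orthant-monotone norms on the $E_\tau$ such that every module satisfies*
$$\|f(u)-f(u')\|_p\le\|u-u'\|_p\qquad\text{for all }u,u'.\tag{3.2}$$

*An arbitrary library is universally well-posed if and only if each class $K$ has an exponent, and orthant-monotone norms on the $E_\tau^K$, such that (3.2) holds for the $K$-coordinates whenever $u,u'$ agree outside $K$.*

*In either case, fixed-point iteration converges for every equation (3.1).*

*Proof.* See Appendix B. ∎

The necessity proof uses only uniqueness of solutions, and only networks that become acyclic when one wire is removed. So if the condition fails, some feedforward network closed by a single scalar feedback has two equilibria.

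### 3.2. Composition rules determine the certificate

**Corollary 3.3.** *Let a connected library be universally well-posed, and take any certificate (3.2).*

1. *If the library contains $x\mapsto(x,x)$ for some type, then $p=\infty$.*
2. *If it contains $(x,y)\mapsto x+y$ for some type, then $p=1$.*
3. *If it contains $(x,y)\mapsto(x+y,x-y)/\sqrt2$ for every type, then $p=2$ and the norms are diagonally weighted Euclidean norms.*

*Proof.* The first two maps have norms $2^{1/p}$ and $2^{1-1/p}$. The third is a nonexpansive involution, hence an isometry. Evaluating it at $(x,0)$ gives $p=2$, and the isometry property is then the parallelogram law. Coordinate projections are nonexpansive, so they are orthogonal for the resulting inner product. ∎

The two standard sufficient conditions on a weight matrix become exact when copies of the same layer may be connected to each other.

**Corollary 3.4 (Exactness under weight sharing).** *Let $W\in\mathbb R^{n\times n}$ with $|W|$ irreducible, and let $f(z)=W\max(z,0)$. Give the $i$th input and the $i$th output of $f$ the scalar type $i$.*

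1. *The library consisting of $f$ and the copying maps of all types is universally well-posed if and only if $\rho(|W|)\le1$.*
2. *The library $\{f\}$ is universally well-posed if and only if $W^\top\Lambda W\preceq\Lambda$ for some positive definite diagonal $\Lambda$.*

*Proof.* See Appendix C. ∎

## 4. Recurrent Models and Dissipativity

### 4.1. Setup

We now give the components a state, and let each port both emit and receive. Fix a finite set of *labels* with an involution $a\mapsto\bar a$, where $\bar a=a$ is allowed. A port labelled $a$ emits a vector in a Euclidean space $Y_a$ and receives a vector in $Y_{\bar a}$. One-way connections correspond to $Y_{\bar a}=\{0\}$.

A *finite library of units* has finitely many kinds $\kappa$. A unit of kind $\kappa$ has a state in $E_\kappa$, finitely many ports with labels $a_i$, and equations
$$x^+=f_\kappa(x,u_1,u_2,\dots),\qquad y_i=C_{\kappa,i}\,x,$$
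where $f_\kappa$ is Lipschitz. This covers linear plants, recurrent networks with Lipschitz implicit layers, and the nodes of a Lipschitz message-passing network of bounded degree.

Take a finite population of units. At each time, choose a *wiring*: a set of disjoint pairs of ports, each pair having labels $a$ and $\bar a$. The units evolve by
$$x_v(t+1)=f_{\kappa(v)}\big(x_v(t),\hat u_v(t)+b_v(t)\big)+w_v(t).\tag{4.1}$$
Here $\hat u_{v,i}(t)$ is the output of the port paired with $(v,i)$, or zero if that port is unwired. The sequences $b,w$ are arbitrary external inputs. We write $\Delta x$ for the difference of two trajectories with the same wirings and inputs.

Call $\gamma>0$ *admissible* if, for each population and each sequence of wirings and inputs, there is a constant $c$ such that
$$|\Delta x(t)|\le c\,\gamma^t|\Delta x(0)|$$
for all $t$ and all pairs of initial states. The constant may depend on the population and on the sequences. Let $\gamma^*$ be the infimum of the admissible rates.

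Write the Jacobians of $f_\kappa$ as $(A,B_1,B_2,\dots)$. The library is *irreducible* if no nontrivial family of subspaces of the $E_\kappa$ is invariant under all the matrices $A$ and all the products $B_iC_{\kappa',j}$ for ports $i,j$ that can be paired. For example, take one linear kind with one scalar port and $\bar a=a$. It is irreducible whenever it is controllable and observable.

### 4.2. A converse interconnection theorem

**Definition 4.1.** Let $\gamma>0$. The library is *$\gamma$-dissipative* if there are $p\in[1,\infty)$, norms on the $E_\kappa$, and continuous *supply rates* $s_a:Y_{\bar a}\times Y_a\to\mathbb R$, positively homogeneous of degree $p$, with the following properties. First,
$$s_a(u,y)+s_{\bar a}(y,u)=0,\qquad s_a(0,y)\le0.\tag{4.2}$$
Second, for each kind and any two arguments $(x,u)$ and $(x',u')$ of $f_\kappa$,
$$\|\Delta x^+\|_\kappa^p\le\gamma^p\|\Delta x\|_\kappa^p+\sum_is_{a_i}(\Delta u_i,\Delta y_i).\tag{4.3}$$

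The first condition in (4.2) is Willems' neutrality condition [24]. The second says that an unwired port supplies nothing.

**Theorem 4.2 (Converse dissipativity theorem).** *Consider a finite irreducible library of units.*

1. *If $\gamma^*>0$, there are $p\in[1,\infty]$ and norms on the $E_\kappa$ such that every system (4.1) satisfies $\|\Delta x(t+1)\|_p\le\gamma^*\|\Delta x(t)\|_p$.*
2. *The library is $\gamma$-dissipative for every $\gamma>\gamma^*$, and for no $\gamma<\gamma^*$.*

*In particular, $\gamma^*<1$ if and only if the library is $\gamma$-dissipative for some $\gamma<1$.*

*Proof.* See Appendix D. ∎

**Remark 4.3 (Quadratic certificates do not suffice).** Fix $p\in[1,\infty)$, $\gamma>0$ and $k\ge2$. Use scalar states and one pair of labels for scalar one-way connections.

- A *splitter* has one input, $k$ outputs equal to its state, and $x^+=\gamma k^{-1/p}u$.
- A *merger* has $k$ inputs, one output equal to its state, and $x^+=\gamma k^{1/p-1}\sum_iu_i$.

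This library is irreducible. It is $\gamma$-dissipative, with storage functions $k|x|^p$ and $|x|^p$ and supply $\gamma^p(|u|^p-|y|^p)$.

Now take any certificate of degree $q$ and rate $\gamma'$. Summing (4.3) over one splitter feeding $k$ splitters gives $\gamma'\ge\gamma k^{1/q-1/p}$. Summing over $k$ mergers feeding one merger gives $\gamma'\ge\gamma k^{1/p-1/q}$. Thus any fixed degree $q$, including $q=2$, can lose an arbitrarily large factor.

## 5. Prior Work

### 5.1. In implicit deep learning

Implicit models were developed in [2, 9]. Sufficient conditions for well-posedness have been derived from PF theory [9], monotone operators [25] and non-Euclidean contraction [10]. Certified recurrent models and their interconnections appear in [15, 20], and certified implicit controllers in [6]. These works choose a form of certificate and derive guarantees from it. Theorems 3.2 and 4.2 start from the guarantee and derive the form of the certificate.

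### 5.2. In joint spectral radius theory

The closest predecessors of Theorem 2.2 are the theorems of Rota and Strang [21], Barabanov [3], and Berger and Wang [4]; see [5] for an account. Several types correspond to the multinorms of constrained switching [18]. In these results each matrix has one input and one output, so no exponent arises. Protasov's $p$-radius [19] involves sums of $p$th powers with $p$ prescribed. The trace argument in Appendix A.1 is classical in the theory of matrix semigroups.

### 5.3. In robust control

The sufficiency of dissipativity with neutral interconnections is due to Willems [24]. Scaled small-gain conditions are known to be necessary against all structured time-varying perturbations bounded in $\ell_\infty$ [13], $\ell_2$ [17, 22] or a given $\ell_p$ [26]. Converse passivity theorems likewise quantify over all passive environments [14]. In each case the norm or supply rate is part of the hypothesis. Here the environment consists only of other members of the library.

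Jokić and Nakić [12] obtain neutral quadratic supplies for linear systems on acyclic graphs, assuming an additive quadratic Lyapunov function. Part 1 of Corollary 3.4 is close to the Chazan–Miranker theorem on asynchronous iteration [7].

### 5.4. In Banach space theory

The exponent $p$ emerges here much as it does in Krivine's theorem [16], and in the characterization of $\ell_p$ norms by permutation invariance and multiplicativity [1]. Those results are nearest to the case of one scalar type. For a fixed $p$, de la Salle [8] uses Hahn–Banach separation on $p$-homogeneous functions to describe the operators generated by a given family.

Appendix A adapts Tarski's construction of invariant measures in the absence of paradoxical decompositions [23], followed by a fixed-point argument of Krein–Rutman type. Appendix C uses the Gaussian argument of Marcinkiewicz and Zygmund with a change of density, as in the circle of ideas of [11]. The supply rates in Appendix D are analogues of Kantorovich potentials.

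## 6. Concluding Remarks

The proofs do not provide an efficient way to find the norms. Since (2.1) contains the joint spectral radius, its computation is at least as hard as that of the latter. It would be useful to bound the size of a network that comes within a given tolerance of $\varrho(\mathcal M)$.

Theorem 4.2 uses time-varying wirings, which let units exchange roles. It makes no claim about necessity when the wiring is fixed in time. One may expect dynamic supply rates to be needed in that case.

## Appendix A. Proof of Theorem 2.2

Condition (c) gives $\|M\Pi\|_p\le1$, so it implies (a).

### A.1. From spectral radii to bounded circuits

Fix a network, an integer $m\ge1$, and an integer $k_w$ for each wire $w$. The associated *cyclic cover* has $m$ copies of each block, indexed by $l\in\mathbb Z/m$. In the cover, wire $w$ runs from copy $l+k_w$ to copy $l$. Let $\Pi(z)$ denote the original wiring matrix with wire $w$ multiplied by $z_w\in\mathbb C$.

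**Lemma A.1.** *If all cyclic covers of a network have spectral radius at most $\gamma$, then $\rho(M\Pi(z))\le\gamma$ whenever all $|z_w|\le1$.*

*Proof.* Let $\omega=e^{2\pi i/m}$ and $z_w=\omega^{k_w}$. If $x$ is an eigenvector of $M\Pi(z)$, then $(\omega^lx)_l$ is an eigenvector of the cover with the same eigenvalue. By density, the bound holds whenever all $|z_w|=1$.

Let $n$ be the order of $M\Pi$. The polynomial $\operatorname{tr}\big((M\Pi(z))^k\big)$ has modulus at most $n\gamma^k$ on the torus, and hence on the closed polydisc. Now use $\rho(X)=\limsup_k|\operatorname{tr}X^k|^{1/k}$. ∎

Assume (a). We first show that every circuit $G:E_\tau\to E_\tau$ has $\rho(G)\le1$. After identity blocks are removed, $G$ is zero, the identity, or of the form
$$G=R(I-M\Pi)^{-1}ML.$$
Here $(M,\Pi)$ is an acyclic network, $L$ injects into an unwired input port, and $R$ reads an unwired output port.

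Suppose $\rho(G)>1$. For $\theta<1$ close to one, the matrix $R(I-\theta M\Pi)^{-1}ML$ has an eigenpair $(\lambda,v)$ with $|\theta\lambda|>1$. The vector $x=(I-\theta M\Pi)^{-1}MLv$ satisfies $Rx=\lambda v\ne0$ and
$$M\big(\Pi+(\theta\lambda)^{-1}LR\big)x=\theta^{-1}x.$$
This contradicts Lemma A.1 for the network with the additional wire $LR$.

Irreducibility has two consequences.

- For $0\ne v\in E_\sigma$, the vectors $Gv$, over all circuits $G:E_\sigma\to E_\tau$, span $E_\tau$. Indeed, these spans form a nonzero invariant family.
- The circuits $H:E_\tau\to E_\sigma$ have no common kernel. Indeed, the common kernels form an invariant family that vanishes at $\tau=\sigma$.

Let $\mathcal A$ be the algebra spanned by the circuits $E_\sigma\to E_\sigma$. We claim that the form $\operatorname{tr}(YX)$ is nondegenerate on $\mathcal A$. Suppose $X\in\mathcal A$ satisfies $\operatorname{tr}(YX)=0$ for all $Y\in\mathcal A$. Then all positive powers of $YX$ have trace zero, so $YX$ is nilpotent. If $Xv\ne0$, the first consequence above gives $Y\in\mathcal A$ with $YXv=v$, which is impossible. Hence $X=0$.

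Choose a basis $G_1,\dots,G_r$ of $\mathcal A$ consisting of circuits. The linear map $G\mapsto(\operatorname{tr}G_lG)_l$ is injective on $\mathcal A$. On circuits, its entries have modulus at most $d_\sigma$. The circuits $E_\sigma\to E_\sigma$ are therefore bounded.

Finally, choose finitely many circuits $H_l:E_\tau\to E_\sigma$ with no common kernel. As $G$ ranges over the circuits $E_\sigma\to E_\tau$, the products $H_lG$ are bounded, so $G$ is bounded. This proves (b).

### A.2. A preorder on signals

Assume (b), and fix a type $o$. For a finite list $x\in E_\alpha$ of typed vectors, define
$$N(x)=\sup\{|Gx|:G:E_\alpha\to E_o\text{ a circuit}\},$$
with $N(\varnothing)=0$. Each submatrix of $G$ belonging to one input port is a circuit, so $N$ is finite by (b). It is a seminorm on each $E_\alpha$, and does not depend on the order of the list.

Write $\oplus$ for concatenation, and define
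$$x\preccurlyeq y\iff N(x\oplus z)\le N(y\oplus z)\ \text{ for every list }z.$$
This preorder has the following properties.

**(P1)** If $x\preccurlyeq y$ and $x'\preccurlyeq y'$, then $x\oplus x'\preccurlyeq y\oplus y'$. Also, $tx\preccurlyeq ty$ for every real $t\ne0$.

**(P2)** For every circuit $G$ we have $Gx\preccurlyeq x$, because $G\oplus I$ is a circuit. In particular, sublists of $x$ are $\preccurlyeq x$, and zero entries can be inserted or deleted freely.

**(P3)** For fixed $\alpha$ and $y$, the set $\{x\in E_\alpha:x\preccurlyeq y\}$ is convex, because $N$ is convex.

Let $e$ be the list of the standard basis vectors of $E_o$ and their negatives. Let $e^{\oplus n}$ consist of $n$ copies of $e$. Put
$$R_\tau=\{x\in E_\tau:x\preccurlyeq e^{\oplus n}\text{ for some }n\}.$$
This set is convex and symmetric. It contains the images of the basis vectors under all circuits $E_o\to E_\tau$. These images span $E_\tau$, so zero is an interior point of $R_\tau$. By (P1) and (P2), every block maps $\prod_iR_{\alpha_i}$ into $\prod_jR_{\beta_j}$.

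The subspaces $\{x:\mathbb Rx\subseteq R_\tau\}$ therefore form an invariant family. In finite dimension, an unbounded symmetric convex neighborhood of zero contains a line through zero. By irreducibility, either every $R_\tau$ is bounded, or $R_\tau=E_\tau$ for every $\tau$.

In the first case, the gauges of the $R_\tau$ are norms satisfying (c) with $p=\infty$. From now on we assume the second case. Then every list is $\preccurlyeq e^{\oplus n}$ for some $n$.

### A.3. An additive monotone function

Let $\mathcal W$ be the free real vector space on the set of typed vectors. For a list $x$, let $[x]\in\mathcal W$ be the formal sum of its entries. Let $\mathcal P$ be the convex cone generated by the differences $[y]-[x]$ with $x\preccurlyeq y$. It contains every $[x]$. Moreover, for each $w\in\mathcal W$ it contains $r[e]\pm w$ for all large $r$.

We claim that $-[e]\notin\mathcal P$. Otherwise, a finite linear system with integer coefficients has a nonnegative solution, and hence a nonnegative rational solution. Clearing denominators and using (P1) gives a list $y$ and an integer $m\ge1$ with
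$$y\oplus e^{\oplus m}\preccurlyeq y.$$
Iterating gives $e^{\oplus nm}\preccurlyeq y$ for every $n$. Every $u\in E_o$ then satisfies $|u|\le N(u)\le N(y)$, which is impossible.

It follows that
$$q(w)=\inf\{r\in\mathbb R:r[e]-w\in\mathcal P\}$$
is finite and sublinear, with $q(\pm[e])=\pm1$ and $q\le0$ on $-\mathcal P$. By the Hahn–Banach theorem there is a linear functional below $q$. It defines a function $V$ on typed vectors, extended to lists by summation, such that
$$V(e)=1,\qquad x\preccurlyeq y\ \Longrightarrow\ V(x)\le V(y).\tag{A.1}$$
Replacing $V(x)$ by $(V(x)+V(-x))/2$ makes $V$ even.

Let $\mathcal V$ be the nonempty convex set of all even functions satisfying (A.1). Every $V\in\mathcal V$ vanishes at zero, and $0\le V(x)\le n$ when $x\preccurlyeq e^{\oplus n}$. Thus $\mathcal V$ is compact in the topology of pointwise convergence.

Applying (P3) to $(x,x')$ and $(x',x)$ gives
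$$\Big(\frac{x+x'}2,\frac{x+x'}2\Big)\preccurlyeq(x,x').$$
So each $V\in\mathcal V$ is midpoint convex on every $E_\tau$. By (P3), it is also bounded on every polytope. Hence it is convex and continuous.

### A.4. Homogeneity

For $t\ge1$, convexity gives $V(te)\ge t$. By (P1), the map
$$V\longmapsto V(t\,\cdot)/V(te)$$
sends $\mathcal V$ continuously into itself. Take $t_k=2^{2^{-k}}$. The Schauder–Tychonoff theorem gives $V_k\in\mathcal V$ and a real $p_k$ such that
$$V_k(t_kx)=t_k^{p_k}V_k(x)\qquad\text{for all }x.$$

Choose $n_0$ with $2e\preccurlyeq e^{\oplus n_0}$, where $2e$ is the list scaled by two. Then $2\le V_k(2e)=2^{p_k}\le n_0$. The sequence $(V_k,p_k)$ therefore has a cluster point $(V,p)$ in $\mathcal V\times[1,\log_2n_0]$.

If $\log_2t$ is a dyadic rational, then $V_k(tx)=t^{p_k}V_k(x)$ for all large $k$. Hence $V(tx)=t^pV(x)$. By continuity, this identity holds for every $t>0$.

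On each $E_\tau$, the function $V^{1/p}$ is even and positively homogeneous of degree one, and its unit sublevel set is convex. It is therefore a seminorm. By (P2),
$$\sum_jV((Mx)_j)\le\sum_iV(x_i)\qquad\text{for every }M\in\mathcal M.$$
The kernels of these seminorms thus form an invariant family. It is not the full family, since $V(e)=1$. By irreducibility the seminorms are norms, and (c) holds. ∎

## Appendix B. Proof of Theorem 3.2

*Sufficiency.* Order the classes so that arcs between distinct classes point forward. In a given network, all gains are at most some $\theta<1$. The matrix $A$ preserves each class, and by orthant-monotonicity it has norm at most $\theta$ there.

The equation for a class involves only that class and earlier ones. Once the earlier classes are fixed, it is a $\theta$-contraction. Existence and uniqueness follow by induction.

Under fixed-point iteration, the error in a class is at most $\theta$ times its previous value, plus a constant times the previous errors in earlier classes. Convergence follows by the same induction.

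*Necessity.* Fix a class $K$. Let $\mathcal M^K$ consist of the $K$-to-$K$ parts of all Jacobians of all modules, together with all diagonal matrices on the $E^K_\tau$ with entries in $[0,1]$.

An invariant family for $\mathcal M^K$ is preserved by coordinate projections, so it consists of coordinate subspaces. By (1.1), every arc corresponds to a nonzero entry of some Jacobian. Strong connectivity then shows that $\mathcal M^K$ is irreducible.

We claim that every circuit $G:E^K_\tau\to E^K_\tau$ over $\mathcal M^K$ satisfies
$$G_{ii}\le1\qquad\text{for every coordinate }i.\tag{B.1}$$

Suppose that $G_{ii}>1$. Absorb the diagonal blocks lying between Jacobians into wire gains. Remove those at the two ends of the circuit, which cannot decrease $G_{ii}$. Multiply the wire gains by a number slightly below one, so that the entry still exceeds one, and extend them by zero outside $K$.

Now replace each Jacobian by its module. Choose $b$ so that each module is evaluated at the point where that Jacobian was taken. This gives an acyclic network of the form (3.1).

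Add $t$ to coordinate $i$ of the chosen input port. Let $x(t)$ be the resulting solution, and let $h(t)$ be coordinate $i$ of the chosen output port. The chain rule gives $h'(0)>1$. So for some $t_0\ne0$,
$$m=\frac{h(t_0)-h(0)}{t_0}>1.$$
Wire the chosen output to the chosen input, with gain $1/m$ on coordinate $i$ and zero on the others. Subtract $h(0)/m$ from the corresponding coordinate of $b$. Both $x(0)$ and $x(t_0)$ solve the closed network, and they are distinct. This contradiction proves (B.1).

Next let $G:E^K_\sigma\to E^K_\tau$ be any circuit, and fix an entry $G_{ji}$. Strong connectivity provides a circuit $H:E^K_\tau\to E^K_\sigma$, independent of $G$, with $H_{ij}\ne0$. Let $P_i,P_j$ be the coordinate projections. The circuit
$$(HP_jG)\,P_i\,(HP_jG)$$
has $(i,i)$ entry $(H_{ij}G_{ji})^2$. By (B.1), $|G_{ji}|\le1/|H_{ij}|$.

So $\mathcal M^K$ satisfies condition (b) of Theorem 2.2. The resulting norms are orthant-monotone, because the diagonal gains belong to $\mathcal M^K$. The bound on the Jacobians gives the required bound on increments by (1.1). ∎

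## Appendix C. Proof of Corollary 3.4

Both libraries are connected. A choice of norms on the scalar types is a positive diagonal scaling $S$. The ReLU is nonexpansive in every weighted $\ell_p$ norm, and $W$ is a Jacobian of $f$. So $f$ satisfies (3.2) exactly when $SWS^{-1}$ has ordinary $\ell_p$ operator norm at most one.

With the copying maps, the exponent must be $\infty$, and copying is then nonexpansive. Part 1 follows from the Collatz–Wielandt formula, whose minimum is attained because $|W|$ is irreducible.

In part 2, sufficiency is Theorem 3.2 with $p=2$. For necessity, we may rescale and assume that $W$ is an ordinary $\ell_p$ contraction. We claim that no $X\succeq0$ satisfies
$$(WXW^\top)_{ii}>X_{ii}\qquad\text{for all }i.$$
Suppose one does, and let $\xi$ be a centered Gaussian vector with covariance $X$. If $p<\infty$, then $\mathbb E|(W\xi)_i|^p>\mathbb E|\xi_i|^p$ for every $i$. Summing contradicts contractivity. If $p=\infty$, choose $i$ maximizing $X_{ii}$. The standard deviation of $(W\xi)_i$ is at most $\sum_j|W_{ij}|\sqrt{X_{jj}}\le\sqrt{X_{ii}}$, again a contradiction.

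We can therefore separate the convex cone $\{\operatorname{diag}(WXW^\top-X):X\succeq0\}$ from the open positive orthant. This gives a nonzero diagonal $\Lambda\succeq0$ with $W^\top\Lambda W\preceq\Lambda$. In particular, $\sum_i\Lambda_{ii}W_{ij}^2\le\Lambda_{jj}$ for every $j$. Irreducibility of $|W|$ now makes all diagonal entries of $\Lambda$ positive. ∎

## Appendix D. Proof of Theorem 4.2

Suppose the library is $\gamma$-dissipative, and sum (4.3) over a population. By (4.2), the supplies of paired ports cancel, and those of unwired ports are nonpositive. Hence $\gamma$ is admissible, so $\gamma\ge\gamma^*$. It remains to construct the certificates.

### D.1. A separable Lyapunov function

Use the kinds as types. Choose a population, a wiring, and a Jacobian $(A_v,B_{v,1},\dots)$ for each unit. These choices define a block
$$(M\xi)_v=A_v\xi_v+\sum_iB_{v,i}\hat\nu_{v,i}.$$
Here $\hat\nu_{v,i}=C_{\kappa(v'),j}\,\xi_{v'}$ if $(v,i)$ is paired with $(v',j)$, and $\hat\nu_{v,i}=0$ if $(v,i)$ is unwired.

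Let $\mathcal M$ be the library of all such blocks. It is closed under direct sums and under relabelling units of the same kind. It is irreducible, because its submatrices include all the $A$ and $B_iC_{\kappa',j}$ of Section 4.1.

Let $M_0,M_1,\dots\in\mathcal M$ act on the same population. We can choose $b$ and $w$ so that one trajectory of (4.1) visits the points where the corresponding Jacobians were taken. At its initial state, the $t$-step map then has derivative $M_{t-1}\cdots M_0$. This product is therefore $O(\gamma^t)$ for every admissible $\gamma$.

Let $P$ be a permutation of units that preserves kinds, with $P^m=I$. Take $M_t=P^{-t}MP^t$. This sequence is $m$-periodic, and $M_{m-1}\cdots M_0=(PM)^m$. Hence
$$\rho(MP)=\rho(PM)\le\gamma^*.$$

Now consider any network over $\mathcal M$ in the sense of Section 2. Its wiring matrix $\Pi$ is a partial permutation of units, so it can be completed to a permutation $P$. Cyclic covers of the completed network again have permutation wirings. Applying Lemma A.1, with weight zero on the added wires, gives $\rho(M\Pi)\le\gamma^*$.

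By Theorem 2.2, for each positive $\gamma_0\ge\gamma^*$ there are $p\in[1,\infty]$ and norms with
$$\|M\|_p\le\gamma_0\qquad\text{for all }M\in\mathcal M.\tag{D.1}$$
Applying (1.1) to each unit shows that $\Delta x(t+1)$ lies in the closed convex hull of the vectors $M\Delta x(t)$. This proves part 1.

### D.2. Allowing errors on the wires

Fix $\gamma>\gamma^*$, and use (D.1) with $\gamma^*<\gamma_0<\gamma$. We may assume that $p<\infty$. To see this, let $k$ bound the number of ports of a unit. Each component of $M\xi$ depends on at most $k+1$ components of $\xi$, and each component of $\xi$ affects at most $k+1$ components of $M\xi$. So $\|M\|_\infty\le\gamma_0$ implies $\|M\|_p\le(k+1)^{1/p}\gamma_0$. For large $p$ this bound is below $\gamma$, and we rename it $\gamma_0$.

Define
$$h_\kappa(\xi,\nu)=\sup\Big\|A\xi+\sum_iB_i\nu_i\Big\|_\kappa^p,$$
where the supremum is over the Jacobians of $f_\kappa$. Then $h_\kappa^{1/p}$ is a finite seminorm, and (1.1) gives $\|\Delta x^+\|_\kappa^p\le h_\kappa(\Delta x,\Delta u)$. Jacobians can be chosen independently for different units, so (D.1) gives
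$$\sum_vh_{\kappa(v)}(\xi_v,\hat\nu_v)\le\gamma_0^p\|\xi\|_p^p.$$

Now allow arbitrary inputs $\nu_{v,i}$, and put
$$\zeta_{v,i}=(\nu_{v,i},C_{\kappa(v),i}\,\xi_v),\qquad X=\|\xi\|_p,\qquad Z^p=\sum_{v,i}|\nu_{v,i}-\hat\nu_{v,i}|^p.$$
By Minkowski's inequality there is a constant $L$, independent of the population and wiring, such that
$$\sum_vh_{\kappa(v)}(\xi_v,\nu_v)\le(\gamma_0X+LZ)^p,\qquad\sum_{v,i}|\zeta_{v,i}|^p\le L^p(X+Z)^p.$$
Since $\gamma_0<\gamma$, there are constants $\delta,K>0$, also independent of the population and wiring, such that
$$\sum_vh_{\kappa(v)}(\xi_v,\nu_v)+2\delta\sum_{v,i}|\zeta_{v,i}|^p\le\gamma^pX^p+2^{-p}KZ^p.\tag{D.2}$$

### D.3. Neutral supplies by duality

A *tag* is a pair $(a,z)$ with $z=(u,y)\in Y_{\bar a}\times Y_a$. Its *conjugate* is $(\bar a,z^*)$, where $z^*=(y,u)$. Let $\mathcal U$ be the real vector space generated by symbols $[a,z]$, subject only to the relations $[a,z]+[\bar a,z^*]=0$.

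We use two sorts of *pieces*. Each piece has a boundary in $\mathcal U$ and a real cost.

- A *unit piece* consists of a kind $\kappa$, vectors $\xi,\nu$, and an arbitrary tag $(a_i,z_i)$ at each port. Its boundary is $\sum_i[a_i,z_i]$. With $\zeta_i=(\nu_i,C_{\kappa,i}\xi)$, its cost is
$$\gamma^p\|\xi\|_\kappa^p-h_\kappa(\xi,\nu)+\sum_i\big(K|z_i-\zeta_i|^p-2\delta|\zeta_i|^p\big).$$
- A *terminal* consists of one tag $(a,(u,y))$. Its boundary is $[a,(u,y)]$ and its cost is $K|y|^p$.

**Lemma D.1.** *A finite nonnegative combination of pieces with zero boundary has nonnegative cost.*

*Proof.* For a fixed finite set of pieces, the nonnegative coefficient vectors with zero boundary form a rational polyhedral cone. It therefore suffices to treat even integer coefficients.

Take that many copies of each piece. Every tag occurs as often as its conjugate, and self-conjugate tags occur an even number of times. So all occurrences can be matched in conjugate pairs. Wire together the matched ports of unit pieces, and leave a port unwired if it is matched to a terminal.

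Write $\epsilon=|z_i-\zeta_i|$ for the error at a port. If two wired ports have errors $\epsilon$ and $\epsilon'$, then $|\nu-\hat\nu|\le\epsilon+\epsilon'$ at each of them. Together they contribute at most $K(\epsilon^p+\epsilon'^p)$ to $2^{-p}KZ^p$.

If a port is matched to a terminal with tag $(a,(u,y))$, then $\hat\nu=0$ and $|\nu|\le\epsilon+|y|$. It contributes at most $K(\epsilon^p+|y|^p)$. Terminals matched to each other have nonnegative cost. The lemma now follows from (D.2). ∎

For $w\in\mathcal U$, let $q(w)$ be the infimum of the costs of nonnegative combinations with boundary $w$. Terminals show that $q(w)<\infty$. Adding a fixed combination with boundary $-w$ and applying Lemma D.1 shows that $q(w)>-\infty$. The function $q$ is sublinear, so there is a linear functional $\ell\le q$.

Put $r_a(z)=-\ell([a,z])$. The defining relations and the terminals give
$$r_a(z)+r_{\bar a}(z^*)=0,\qquad-K|y|^p\le r_a(u,y)\le K|u|^p.\tag{D.3}$$
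The unit pieces give
$$h_\kappa(\xi,\nu)\le\gamma^p\|\xi\|_\kappa^p+\sum_i\big(r_{a_i}(z_i)+K|z_i-\zeta_i|^p-2\delta|\zeta_i|^p\big).\tag{D.4}$$

### D.4. Homogeneity and continuity

The multiplicative group $(0,\infty)$ is abelian, so it has an invariant mean defined on all bounded functions. By (D.3), the function $t\mapsto t^{-p}r_a(tz)$ is bounded. Replace $r_a(z)$ by its mean. All other terms in (D.3) and (D.4) are homogeneous of degree $p$, so both relations are preserved. The functions $r_a$ are now positively homogeneous of degree $p$.

Choose $\eta>0$ with $K\eta^p\le\delta$. Say that $z$ is *near* $\zeta$ if $|z-\zeta|\le\eta|\zeta|$. On the unit sphere of $Y_{\bar a}\times Y_a$, take a finite continuous partition of unity $(\psi_m)$, with $\psi_m$ supported within distance $\eta$ of a point $z_m$. Set $\tilde r_a(0)=0$ and
$$\tilde r_a(\zeta)=|\zeta|^p\sum_m\psi_m(\zeta/|\zeta|)\,r_a(z_m),\qquad\hat r_a(\zeta)=\tfrac12\big(\tilde r_a(\zeta)-\tilde r_{\bar a}(\zeta^*)\big).$$

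The functions $\hat r_a$ are continuous, positively homogeneous of degree $p$, and neutral. By homogeneity and (D.3), $\hat r_a(\zeta)$ is a convex combination of values $r_a(z)$ with $z$ near $\zeta$. Averaging (D.4) over these values gives
$$h_\kappa(\xi,\nu)\le\gamma^p\|\xi\|_\kappa^p+\sum_i\big(\hat r_{a_i}(\zeta_i)-\delta|\zeta_i|^p\big).$$
Likewise, (D.3) gives $\hat r_a(0,y)\le K\eta^p|y|^p\le\delta|y|^p$.

Finally, define
$$s_a(u,y)=\hat r_a(u,y)+\delta\big(|u|^p-|y|^p\big).$$
These functions satisfy (4.2). Since $s_a(\zeta)\ge\hat r_a(\zeta)-\delta|\zeta|^p$, they also satisfy (4.3). The library is $\gamma$-dissipative. ∎
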